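# Deep QFNNs and Quantum Recursions from Copies: Exact Restoration and Optimal Worst-Case Depth at Bounded Layer Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Every layer of a deep projector-overlap quantum feedforward neural network (QFNN) reflects about the state produced by the preceding layers. For layer degrees $d_1,\dots,d_L$, the standard compilation makes $q=\prod_\ell(1+2d_\ell)$ sequential data queries. Quantum dynamic programming uses stored copies instead. Its guarantee assumes a rapidly convergent recursion and gives depth $O(L/\varepsilon)$ and width $\varepsilon^{-L}e^{O(L)}$.

We remove the convergence assumption and improve both bounds. For pure inputs, bounded layer degrees, and every fixed $\gamma>0$, a randomized circuit prepares the output to trace distance $\varepsilon$ from $O(q^{2+\gamma}/\varepsilon)$ input copies in depth $O(L+\log(1/\varepsilon))$. Gates are exact and act on a bounded number of registers, and each fixed unitary of the network counts as one gate. For small $\varepsilon$, a one-qubit reflection recursion requires $\Omega(q^2/\varepsilon)$ copies and depth $\Omega(L+\log(1/\varepsilon))$.

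The same depth, with $e^{O(L)}/\varepsilon$ copies, holds for mixed inputs and for layers generated by boundedly many state-dependent Hamiltonians of bounded strength and polynomial order. It also holds for the corresponding nonlinear flows over time $L$. The main tool is an exact restoration theorem for signed representations of pure states.

**Keywords:** Quantum neural networks, quantum recursion, quantum dynamic programming, circuit depth, quasiprobability, nonlinear quantum dynamics

## 1 Introduction

A classical feedforward network is evaluated in one pass through its layers, because each hidden vector is computed once and then read as often as needed. An unknown quantum state cannot be reused in this way. Can a quantum network whose nonlinearity comes from its own hidden state still be evaluated in depth proportional to its number of layers?

This question is central to the QFNN of Sum-Shik (2026). Layer $\ell$ of that network obtains a Chebyshev response from $d_\ell$ reflections about the incoming state. If each reflection costs one unit, depth gives an exponential saving (Proposition 11.2 there). Implementing the reflections by undoing and repeating the earlier layers, however, takes

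$$q=\prod_{\ell=1}^L(1+2d_\ell) \tag{1}$$

sequential calls to the data oracle and its inverse (Proposition 11.3 there). That paper leaves open whether another compilation, such as one using cached states, can justify the unit cost. It also leaves aside access to the data through copies alone.

Caching meets an accuracy problem. With $M$ copies, evolution generated by an unknown state can be implemented with error of order $1/M$, and this rate is optimal (Lloyd et al., 2014; Kimmel et al., 2017). Later layers may amplify an early error exponentially. Direct error control then calls for exponentially many copies per layer, and these counts multiply across layers.

We instead pass each hidden state forward as a *signed copy*: a noisy register with a classical sign, whose signed average is exactly a known multiple of the desired state. There is then no bias to amplify. The multiple shrinks from layer to layer, but we show that for pure states it can be restored exactly at constant cost.

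The argument proceeds from one layer to arbitrary depth, in the exact register-level gate model of Section 3.

1. We implement state-dependent unitaries without bias from signed copies and prove the restoration theorem (Theorem 5.1).
2. We convert signed copies into an ordinary copy and obtain a composition theorem for maps between pure states (Theorem 7.1).
3. We compile every bounded-degree reflection recursion, including deep QFNNs, to depth $O(L+\log(1/\varepsilon))$ with $O(q^{2+\gamma}/\varepsilon)$ copies, for any fixed $\gamma>0$ (Theorem 8.1).
4. We extend the depth bound to mixed inputs and to nonlinear flows of bounded strength and order (Theorems 9.2 and 9.3).
5. We show that, in the worst case, this depth is optimal and the copy count in item 3 is optimal up to a factor $O(q^\gamma)$ (Theorem 10.1).

None of these bounds depends on the Hilbert-space dimension or on convergence of the recursion.

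## 2 Relation to prior work

### 2.1 Quantum recursions and nonlinear dynamics

Recursions that depend on the current state also occur in fixed-point search (Grover, 2005) and double-bracket algorithms (Gluza, 2024). The closest general result is the quantum dynamic programming theorem of Son et al. (2025, Theorem 1), from whom we take the term *memory call*. Their theorem assumes fast spectral convergence, meaning a unique, stable, and sufficiently attracting fixed point. Table 1 compares the guarantees.

**Table 1** Preparing the output of a bounded-degree reflection recursion, for which $q=e^{\Theta(L)}$.

| Method | Further requirement | Input copies | Depth |
|---|---|---|---|
| Unfolding | Preparation unitary and inverse | — | $O(q)$ |
| Unfolding with density-matrix exponentiation | None | $O(q^2/\varepsilon)$ | $O(q^2/\varepsilon)$ |
| Son et al. (2025) | Fast spectral convergence | $\varepsilon^{-L}e^{O(L)}$ | $O(L/\varepsilon)$ |
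| Theorem 8.1, fixed $\gamma$ | None | $O(q^{2+\gamma}/\varepsilon)$ | $O(L+\log(1/\varepsilon))$ |
| Theorem 10.1, worst case | $\varepsilon\le10^{-4}$ | $\Omega(q^2/\varepsilon)$ | $\Omega(L+\log(1/\varepsilon))$ |

For nonlinear differential equations, Leyton and Osborne (2008) consume copies at every Euler step, and Lloyd et al. (2020) use a mean-field interaction among all copies. Our construction has neither discretization nor mean-field bias. Exponential total cost is expected, since nonlinear evolution can separate nearby states rapidly (Childs and Young, 2016). The general depth reduction of Nehoran et al. (2026) uses exponentially many ancillas in the number of qubits, whereas our register count is independent of that number.

### 2.2 Signed simulation and purification

Sampling real combinations of channels is standard in error mitigation (Temme et al., 2017). Wada et al. (2025) apply it to density-matrix exponentiation with overhead close to one. Kimmel et al. (2017) use a sign flag to exponentiate a difference of states, and Wei et al. (2023) exponentiate general Hermiticity-preserving maps. Lemma 4.1 combines these ideas.

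Lemma 6.2 is a version of swap-test purification (Barenco et al., 1997; Childs et al., 2025) on a fixed tree. Lemma 9.1 implements random purification (Tang et al., 2025; Ananth and Goldin, 2025) by the sorting method of Berry et al. (2018). We prove the forms we need.

The new steps are the exact restoration in Theorem 5.1, the removal of coherent error in Lemma 6.1, and their use in composition. Alternating computation with restoration follows the pattern of von Neumann (1956). Here the signal is an unknown point of a continuum, so it cannot be restored by rounding.

## 3 Recursions, circuits, and signed copies

### 3.1 Memory calls

All spaces consist of finitely many qubits. Let $\rho$ be a state on $\mathcal H$ and let $\mathcal K$ be a working space. A Hermitian operator $h$ on $\mathcal K\otimes\mathcal H^{\otimes k}$ with $\|h\|\le1$ defines

$$H(\rho)=\operatorname{Tr}_{\mathcal H^{\otimes k}}\big[h(\mathbb I\otimes\rho^{\otimes k})\big]. \tag{2}$$

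A *memory call of order $k$* is the unitary $e^{itH(\rho)}$ with $|t|\le\pi$. Longer evolutions count as several calls.

A *reflection call* is the case in which $\rho$ is pure, $k=1$, and $h=P\otimes\mathrm{SWAP}$, where the projector $P$ fixes the values of some control qubits. Then $H(\rho)=P\otimes\rho$ is a projector, and $t=\pi$ gives a controlled reflection about $\rho$.

**Definition 3.1 (Quantum recursion)** A recursion of order $k$ and degrees $d_1,\dots,d_L\ge1$ is a sequence

$$\rho_\ell=V_\ell\big(\rho_{\ell-1}\otimes|0\rangle\langle0|\big)V_\ell^\dagger,\qquad \ell=1,\dots,L. \tag{3}$$

Here $|0\rangle$ denotes any number of fresh qubits, and $V_\ell$ alternates $d_\ell+1$ fixed unitaries with $d_\ell$ memory calls to $\rho_{\ell-1}$ of order at most $k$. It is a *reflection recursion* if $\rho_0$ is pure and all calls are reflection calls.

A QFNN that retains all its registers is a reflection recursion. The fresh qubits hold the address and interference registers. The fixed unitaries contain the address preparation, the selected reference reflections, and the schedule for unequal branch degrees. The number $d_\ell$ is the largest branch degree in layer $\ell$.

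### 3.2 Circuit model

A register holds one input copy, one hidden state, or one auxiliary value. Each gate acts on a number of registers bounded in terms of $k$, and classical bits count as registers. We allow the following exact gates, possibly controlled by a classical bit:

- the fixed unitaries of the recursion and their inverses;
- for each interaction $h$, the rotations $e^{i\phi B}$, where $B=h\otimes Z+\sqrt{\mathbb I-h^2}\otimes X$ acts on one extra qubit;
- layers of one-qubit gates and measurements, classical logic, controlled register swaps, zero tests, and comparisons.

We use only that $B=B^\dagger$, $B^2=\mathbb I$, and $\langle0|B|0\rangle=h$, so any such dilation may be substituted. On $b$-qubit registers with all-to-all connectivity, the gates in the last item have elementary depth $O(\log(2b))$. So do the rotations for reflection calls. Elementary depth is at most our depth multiplied by the largest depth of a gate.

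A *randomized circuit* is a distribution over circuits that does not depend on the input. Its resource bounds hold for every circuit in the support, and its output is the average output state. Errors are trace distances, and $0<\varepsilon\le1/2$ throughout.

### 3.3 Signed copies and gadgets

**Definition 3.2 (Signed copy)** A signed copy of $\rho$ with overhead $\Gamma\ge1$ is a register together with a classical sign $s\in\{+1,-1\}$, whose unnormalized conditional states $\omega_\pm\succeq0$ satisfy

$$\operatorname{Tr}(\omega_++\omega_-)=1,\qquad \Gamma(\omega_+-\omega_-)=\rho. \tag{4}$$

The number $\Gamma$ is known exactly. The states $\omega_\pm$ are otherwise arbitrary.

Suppose that a procedure returns a register and a real weight $W$, with $|W|\le\Gamma$ and weighted average state $\rho$. Drawing a sign with conditional mean $W/\Gamma$ gives a signed copy with overhead $\Gamma$. In particular, an overhead can always be increased.

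A *gadget* is a random circuit, drawn independently of the data, that consumes one or more independent inputs and returns one output. Its *length* $\Lambda\ge1$ is its number of inputs plus its number of gates, and may be unbounded. It has *size $m$ with tail rate* $a\in(0,1]$ if

$$\mathbb E\,e^{a\Lambda}\le e^{am}. \tag{5}$$

By Jensen's inequality, Eq. (5) remains true when $a$ is decreased.

## 4 Signed copies give unbiased memory calls

The sign of a memory copy can be absorbed into the direction of a rotation. Consuming many signed copies therefore does not multiply their overheads.

**Lemma 4.1 (Signed evolution)** *Let $\mathcal C$ be the channel of a circuit with $r\ge1$ memory calls to $\rho$ of order at most $k$ and $O(r)$ other gates. Let $0<\eta\le1$. There is a gadget that draws a circuit $\xi$ and a sign $s_\xi$, consumes signed copies of $\rho$ with overhead $\Gamma$, and applies a channel $\mathcal C_\xi$ such that*

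$$\mathcal C=(1+\eta)\,\mathbb E_\xi[s_\xi\mathcal C_\xi]. \tag{6}$$

*It has size $O_k(\Gamma^{2k}r^2/\eta)$ with tail rate one. If all calls are reflection calls, its length is always $O(\Gamma^2r^2/\eta)$.*

*Proof.* Pad all calls to order $k$, put $G=\Gamma^k$, and fix one call. Write $\mathcal D(Y)=i[H(\rho),Y]$.

Define a channel $\mathcal E_\phi$ as follows. Take $k$ fresh signed copies and a qubit in $|0\rangle$, and let $s$ be the product of the signs. Apply $e^{is\phi B}=\cos\phi+is\sin\phi\,B$, then discard the fresh registers. Expanding and using Eq. (4) gives

$$\mathcal E_\phi=\cos^2\phi\;\mathcal E_0+\sin^2\phi\;\mathcal E_{\pi/2}+\frac{\sin2\phi}{2G}\mathcal D,\qquad \mathcal E_0=\mathrm{id}. \tag{7}$$

Hence $\mathcal D=G(\mathcal E_{\pi/4}-\mathcal E_{-\pi/4})$.

For a time step $\tau$ with $x=2G\tau\in[-1,1]$, choose $|\phi|\le\pi/4$ with $\sin2\phi=x$. Then

$$e^{\tau\mathcal D}=\mathcal E_\phi+\sin^2\phi\,(\mathcal E_0-\mathcal E_{\pi/2})+\sum_{j\ge2}\frac{(x/2)^j}{j!}(\mathcal E_{\pi/4}-\mathcal E_{-\pi/4})^j. \tag{8}$$

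After expanding the powers, this is a real combination of implementable channels. Since $\sin^2\phi\le x^2/2$, the absolute coefficients sum to at most

$$1+x^2+(e^{|x|}-1-|x|)\le1+8G^2\tau^2. \tag{9}$$

Split every call into $n=\lceil16\pi^2G^2r/\eta\rceil$ equal steps. At each step, independently sample a channel from Eq. (8) with probability proportional to its absolute coefficient. The product $w$ of all the coefficient sums is known and satisfies

$$w\le e^{8\pi^2G^2r/n}\le e^{\eta/2}\le1+\eta.$$

Let $s_\xi$ be the product of the sampled coefficient signs and an independent sign of mean $w/(1+\eta)$. Linearity gives Eq. (6).

A step uses $j\ge2$ channels $\mathcal E$ with probability at most $1/j!$. The exponential moment of its length is therefore bounded in terms of $k$. There are $rn$ independent steps, which proves the size bound.

For a reflection call, $H(\rho)$ is a projector, so

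$$e^{\tau\mathcal D}=\mathrm{id}+\sin\tau\,\mathcal D+(1-\cos\tau)\mathcal D^2.$$

Use Eq. (7) with $\sin2\phi=2G\sin\tau$. The absolute coefficients now sum to at most $1+6G^2\tau^2$, and each step uses at most two channels $\mathcal E$. □

## 5 Purity gives exact restoration

If the working register is itself a signed copy, Lemma 4.1 multiplies its overhead by $1+\eta$. The next theorem reverses this growth.

**Theorem 5.1 (Exact restoration)** *For every $\Gamma\ge1$ and $0<\eta\le1$, a gadget of length at most $O(\Gamma^4/\eta^3)$ turns signed copies of an unknown pure state $\rho$ with overhead $\Gamma$ into a signed copy of $\rho$ with overhead $1+\eta$.*

*Proof.* First suppose that the measurement $\{\rho,\mathbb I-\rho\}$ is available. Apply it to each of $K=\lceil3\Gamma/\eta\rceil$ signed copies, and say that a copy passes if the outcome is $\rho$. Because $\rho$ has rank one, a passing register is exactly in the state $\rho$, whatever its sign.

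Return the first passing register, or any register if none passes. Give it the weight

$$W=\begin{cases}0,&\text{no copy passes},\\[2pt] 1+\dfrac{\Gamma s-1}{K},&\text{exactly one passes, and it has sign }s,\\[6pt] 1,&\text{at least two pass}.\end{cases} \tag{10}$$

Then $0\le W\le1+\eta/3$, and the weighted output is $(\mathbb EW)\rho$.

Let $p_\pm=\operatorname{Tr}(\rho\omega_\pm)$ and $p=p_++p_-$. The pass probability $p$ is unknown, but Eq. (4) gives $\Gamma(p_+-p_-)=\operatorname{Tr}\rho^2=1$. Therefore

$$\mathbb EW=1-(1-p)^K+K(1-p)^{K-1}\,\frac{\Gamma(p_+-p_-)-p}{K}=1. \tag{11}$$

Each measurement is a Hadamard test with one reflection call. Apply Lemma 4.1 to these $K$ tests with parameter $\eta/3$, using further independent signed copies. Replace $W$ by $(1+\eta/3)s_\xi W$.

The weighted output is linear in the channel performing the tests, so it is still exactly $\rho$. The new weight has modulus at most $(1+\eta/3)^2\le1+\eta$. The length is $O(\Gamma^2K^2/\eta)$. □

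**Remark 5.2 (Why the correction is needed)** Selection alone would return $[1-(1-p)^K]\rho$. Its unknown normalization would become an error in the next rotation angle, which later layers could amplify. The middle case of Eq. (10) cancels this error for every $p$.

## 6 From signed copies to ordinary copies

### 6.1 Removing coherent error

Signed copies suffice for expectation values. Producing the state itself takes another step, because $\rho$ need not be an eigenprojector of $\omega_+$ or of $\omega_++\omega_-$. Purifying either operator could converge to the wrong state.

**Lemma 6.1 (Commuting noise)** *Let $\eta=1/100$. A gadget of absolute constant size and tail rate takes signed copies of a pure state $\rho$ with overhead $1+2\eta$ and has the following output. It reports an erasure with probability at most $1/50$. Its unnormalized state when there is no erasure is $g\rho+\kappa$, where*

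$$g\ge0,\qquad\kappa\succeq0,\qquad\kappa\rho=0,\qquad\operatorname{Tr}\kappa\le1/50. \tag{12}$$

*Proof.* Taking traces in Eq. (4) shows that a sign is negative with probability $\eta/(1+2\eta)$. The normalized conditional states $\sigma_\pm$ thus satisfy

$$\rho=(1+\eta)\sigma_+-\eta\sigma_-.$$

Put $R=\mathbb I-2\rho$. Apply Lemma 4.1 to $R$ with parameter $2\eta$, and condition the drawn circuit on each value of $s_\xi$. This gives implementable channels $\mathcal R_\pm$ with

$$RYR=(1+\eta)\mathcal R_+(Y)-\eta\mathcal R_-(Y).$$

Now take one signed copy. If its sign is positive, keep it with probability $(1-\eta)/(1+\eta)$ and otherwise erase it. If its sign is negative, apply $\mathcal R_+\mathcal R_-^{\,j}$, where $j\ge0$ is drawn in advance with probability $(1-\eta)\eta^j$. The erasure probability is at most $2\eta$.

Set $\nu_j=\eta^{j+1}\mathcal R_-^{\,j}(\sigma_-)$ and $c=(1-\eta)/[(1+\eta)(1+2\eta)]$. The two identities above give

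$$(1+\eta)\sigma_+=\rho+\nu_0,\qquad(1+\eta)\mathcal R_+(\nu_j)=R\nu_jR+\nu_{j+1}.$$

The unerased output is therefore

$$c(1+\eta)\Big[\sigma_++\sum_{j\ge0}\mathcal R_+(\nu_j)\Big]=c\Big[\rho+\sum_{j\ge0}(\nu_j+R\nu_jR)\Big]. \tag{13}$$

Every summand on the right is positive and commutes with $R$, hence with $\rho$. The weight orthogonal to $\rho$ is at most $2c\eta/(1-\eta)\le2\eta$. Finally, $\mathcal R_\pm$ have bounded length and $j$ is geometric, which gives Eq. (5) with absolute constants. □

### 6.2 A fixed tree of swap tests

**Lemma 6.2 (Purification with erasures)** *From $2^j$ independent outputs of Lemma 6.1, a circuit with $O(2^j)$ gates and depth $O(j)$ produces a state within $2^{-j}$ of $\rho$.*

*Proof.* Combine the inputs along a binary tree. If both inputs of a node are present, perform a swap test. Keep the first register on the symmetric outcome and erase otherwise. If exactly one input is present, forward it. If neither is present, erase.

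Suppose each input has erasure probability $f$ and unerased state $\sigma=g\rho+\kappa$, with $\kappa\rho=0$ and $\delta=\operatorname{Tr}\kappa$. The node returns

$$\sigma'=\tfrac12\big[(1-f)\sigma+\sigma^2\big]+2f\sigma,\qquad f'=f^2+\tfrac12\big[(1-f)^2-\operatorname{Tr}\sigma^2\big].$$

This has the same form. Using $g+\delta+f=1$, we obtain

$$\delta'\le\tfrac12\delta(1+3f+\delta),\qquad f'\le f^2+\delta. \tag{14}$$

Put $u_j=(2/3)^j/50$. Induction in Eq. (14) gives $\delta_j\le u_j$ and $f_j\le2u_j$. Substituting these bounds back yields

$$\delta_j\le\frac{2^{-j}}{50}\prod_{i\ge0}(1+7u_i)\le\frac{2^{-j}e^{0.42}}{50}\le\frac{2^{-j}}{32}.$$

A second induction gives $f_j\le2^{-j}/8$. Return an arbitrary state on a final erasure. The error is at most $\delta_j+f_j\le2^{-j}$. □

## 7 Composition without error accumulation

**Theorem 7.1 (Composition of pure-state maps)** *Let $\rho_0,\dots,\rho_J$ be pure states depending on an unknown input, with $J\ge1$. Suppose that, for each $j$, a gadget of size $m_j$ and tail rate $a$ turns signed copies of $\rho_{j-1}$ with overhead $3$ into a signed copy of $\rho_j$ with overhead $\Gamma$. There is a constant $C=C(\Gamma,a)$ for which the following hold.*

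*(i) If each gadget always has length at most $m_j$, a randomized circuit outputs a signed copy of $\rho_J$ with overhead $3$. It uses at most $\prod_j(Cm_j)$ gates and copies of $\rho_0$, and has depth at most $C\sum_jm_j$.*

*(ii) In all cases, a randomized circuit outputs a state within $\varepsilon$ of $\rho_J$. It uses at most $\varepsilon^{-1}\prod_j(Cm_j)$ gates and copies of $\rho_0$, and has depth at most $C(\sum_jm_j+\log(1/\varepsilon))$.*

*Proof.* Build a tree whose leaves are copies of $\rho_0$, given random signs of mean $1/3$. Its levels alternate between the given gadgets and restoration to overhead $3$. Every input of a node is supplied by its own independently drawn subtree.

Distinct subtrees share neither copies nor randomness. After averaging over them, the inputs of a node are independent signed copies, also independent of that node's circuit. By induction, the root outputs an exact signed copy of $\rho_J$. If the lengths are bounded, counting along the tree proves (i).

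For (ii), add a restoration to overhead $1+2/100$ and the gadget of Lemma 6.1 at the top. The tree now has $2J+2$ levels. Let $\Lambda_i$ and $\mu_i$ be the length and size at level $i$, decreasing $a$ if necessary so that it is a common tail rate. Each $\mu_i$ is either one of the $m_j$ or a constant depending on $\Gamma$.

*Size.* Equation (5) gives $\Pr(\Lambda_i>\mu_i+u)\le e^{-au}$, so the $L^2$ norm satisfies $\|\Lambda_i\|_2\le\mu_i+2/a$. Let $S_i\ge1$ count the gates and leaves of a subtree of height $i$. Conditioning on its root and applying Minkowski's inequality gives

$$\|S_i\|_2\le2\|\Lambda_i\|_2\|S_{i-1}\|_2.$$

The count for the full tree therefore has $L^2$ norm at most $S_*=\prod_j(C'm_j)$, where $C'=C'(\Gamma,a)$.

*Depth.* The depth is at most the largest sum of gadget lengths along a path from the root to a leaf. Sum $\exp(\frac a2\sum_i\Lambda_i)$ over all such paths. A node has at most $\Lambda_i$ children, so the expectation of this sum is at most

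$$\prod_i\mathbb E\big[\Lambda_ie^{a\Lambda_i/2}\big]\le\prod_i\frac2a\,e^{a\mu_i}.$$

Markov's inequality now gives

$$\Pr(\text{depth}>D)\le e^{-aD/2}\prod_i\frac2a\,e^{a\mu_i}. \tag{15}$$

*Output.* Choose a power of two $n$ with $3/\varepsilon\le n<6/\varepsilon$. Feed $n$ independent trees into Lemma 6.2, obtaining error at most $\varepsilon/3$.

By Chebyshev's inequality, their total count exceeds $2nS_*$ with probability at most $1/n\le\varepsilon/3$. By Eq. (15) and a union bound, all their depths are $O_{\Gamma,a}(\sum_jm_j+\log(1/\varepsilon))$ except with probability $\varepsilon/3$. Both events are decided before any data are used. If either bound fails, run a trivial circuit instead. This changes the average output by at most $2\varepsilon/3$. □

## 8 Deep QFNNs in linear depth

Restoring after every layer already gives singly exponential width. To approach the optimal exponent, we unfold a few layers between restorations.

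**Theorem 8.1 (Reflection recursions from copies)** *Consider any reflection recursion, let $q$ be as in Eq. (1), and let $0<\gamma\le1$. For a suitable absolute constant $c$, put*

$$\Delta=\sum_{\ell=1}^Ld_\ell^2+2^{c/\gamma}L.$$

*(i) A randomized circuit with $O(q^{2+\gamma})$ gates and copies of $\rho_0$, and depth $O(\Delta)$, outputs an exact signed copy of $\rho_L$ with overhead $3$.*

*(ii) A randomized circuit with $O(q^{2+\gamma}/\varepsilon)$ gates and copies of $\rho_0$, and depth $O(\Delta+\log(1/\varepsilon))$, outputs a state within $\varepsilon$ of $\rho_L$.*

*All implied constants are absolute.*

*Proof.* Consider a block of consecutive layers starting from $\rho_u$. Suppose that $\rho_\ell=U(\rho_u\otimes|0\rangle\langle0|)U^\dagger$, where $U$ makes $r$ reflection calls to $\rho_u$. Then

$$e^{itP\otimes\rho_\ell}=U\,e^{itP\otimes\rho_u\otimes|0\rangle\langle0|}\,U^\dagger \tag{16}$$

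takes $2r+1$ such calls. Adding a layer of degree $d$ changes $r$ to $r+d(2r+1)$, which multiplies $2r+1$ by $2d+1$. The same induction bounds the number of fixed unitaries by $2r$.

Let $q_j$ be the product of $1+2d_\ell$ over block $j$. The block is thus a circuit with $(q_j-1)/2$ calls to its input state. Apply Lemma 4.1 with $\eta=1$, using one further signed copy as the working register. This gives a gadget of length $O(q_j^2)$ from overhead $3$ to overhead $6$.

For a partition into $J$ blocks, Theorem 7.1(i) gives at most $C_1^Jq^2$ gates and copies and depth $O(\sum_jq_j^2)$, with an absolute constant $C_1\ge3$. Theorem 7.1(ii) adds the factor $1/\varepsilon$ and the depth $O(\log(1/\varepsilon))$.

It remains to choose the blocks. Put $F=C_1^{2/\gamma}$. Make every layer with $1+2d_\ell>F$ a block of its own. In each remaining run of layers, close a block as soon as its product exceeds $F$, or when the run ends.

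At most $\log_Fq$ blocks have $q_j>F$. Every other block is either last or immediately followed by one of these. Hence $J\le1+2\log_Fq$ and $C_1^J\le C_1q^\gamma$. Every block is a single layer or has $q_j\le F^2$, so

$$\sum_jq_j^2\le9\sum_\ell d_\ell^2+F^4L=O(\Delta).\qquad\square$$

**Corollary 8.2 (Exact QFNN responses)** *Fix $d\ge1$ and $0<\gamma\le1$. Consider an $L$-layer QFNN on pure inputs that retains all registers and has branch degrees at most $d$, with arbitrary widths and references. A randomized circuit of depth $O_{d,\gamma}(L)$ on $O((2d+1)^{(2+\gamma)L})$ input copies returns, for each terminal branch $j$, a variable $Y_j\in[-3,3]$ with*

$$\mathbb EY_j=w_j^{(L)}\alpha_j^{(L)}.$$

*Here $w_j^{(L)}$ is the address weight and $\alpha_j^{(L)}$ is the Chebyshev response.*

*Proof.* The terminal observable $|j\rangle\langle j|\otimes Z$ on the address and interference registers has expectation $w_j^{(L)}\alpha_j^{(L)}$. Measure it on the output of Theorem 8.1(i) and multiply by $3s$. □

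At bounded degree, a constant charge per current-state reflection is therefore valid as a measure of parallel time. No inverse data oracle is needed.

**Remark 8.3 (Gate accuracy)** In part (ii), errors in individual gates add at most linearly in diamond norm. Specifying each gate to $O(\log(q/\varepsilon))$ bits of diamond-norm accuracy therefore suffices, even for an unstable recursion. The cost of synthesizing such gates from a finite set is additional.

## 9 Mixed states and nonlinear flows

Restoration requires purity. Mixed inputs can be given a common random purification at the start.

**Lemma 9.1 (Shallow random purification)** *Let $\rho$ be an unknown $b$-qubit state and $N\ge2$. A circuit of depth $O(\log N)$ maps $\rho^{\otimes N}$ to within $\varepsilon$ of $\mathbb E\,|\Psi\rangle\langle\Psi|^{\otimes N}$. Here $\Psi$ is a random purification of $\rho$ with $b+O(\log(N/\varepsilon))$ additional qubits.*

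*Proof.* Let $M$ be the least power of two with $M\ge N^2/\varepsilon$. Prepare $N$ label registers, each uniformly superposed over $2^bM$ values. Sort them with a network of depth $O(\log N)$ (Ajtai et al., 1983), recording the comparisons coherently, and measure the sorted list.

Attach one input copy to each sorted label. Run the network backwards, moving each copy with its label and uncomputing the comparison bits.

Write $\rho=\sum_ip_i|i\rangle\langle i|$ in an eigenbasis. The labels are distinct except with probability at most $N^2/(2M)$. In that case the output is the mixture $\Omega$ of the normalized symmetrizations of

$$|i_1,y_1\rangle\otimes\cdots\otimes|i_N,y_N\rangle, \tag{17}$$

where the $i_j$ are independent samples from $p$ and $(y_j)$ is a uniform tuple of distinct labels.

For comparison, partition the labels uniformly at random into sets $A_i$ of size $M$, and take independent uniform phases $\theta_y$. Then

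$$|\Psi\rangle=\sum_i\sqrt{p_i/M}\sum_{y\in A_i}e^{\mathrm i\theta_y}|i,y\rangle$$

purifies $\rho$. Averaging its $N$th tensor power over the phases removes coherence between different multisets of labels. The result is again a mixture of symmetrizations of Eq. (17), now with each $y_j$ uniform in $A_{i_j}$.

Given $(i_j)$, a collision has probability at most $N^2/(2M)$. Conditional on no collision, the random partition makes $(y_j)$ uniform among distinct tuples. Both states are thus within $\varepsilon/2$ of $\Omega$. □

**Theorem 9.2 (Dynamic programming without convergence)** *For every recursion of order $k$ and every pure or mixed input, a randomized circuit prepares $\rho_L$ to error $\varepsilon$ from at most $\varepsilon^{-1}\prod_\ell(C_kd_\ell^2)$ copies of $\rho_0$, in depth*

$$O_k\Big(\sum_\ell d_\ell^2+\log(1/\varepsilon)\Big).$$

*The constant $C_k$ depends only on $k$.*

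*Proof.* For pure inputs, Lemma 4.1 with $\eta=1$ makes each layer a gadget of size $O_k(d_\ell^2)$ from overhead $3$ to overhead $6$. Apply Theorem 7.1(ii).

For mixed inputs, extend every fixed unitary and every interaction $h$ by the identity on the purifying registers. By Eq. (2), the extended recursion takes each purification of $\rho_0$ to a purification of $\rho_L$. Its circuit for error $\varepsilon/2$ does not depend on that purification, and its copy bound $N$ does not depend on the dimension.

Precede this circuit by Lemma 9.1 with error $\varepsilon/2$, and discard the purifying register at the end. The additional depth $O(\log N)$ is within the stated bound. □

**Theorem 9.3 (Nonlinear flows)** *Let $H$ be as in Eq. (2), with $\mathcal K=\mathcal H$ and $\|h\|\le1$, and let $\dot\rho=i[H(\rho),\rho]$. For every pure or mixed initial state and every $t\ge1$, a randomized circuit prepares $\rho(t)$ to error $\varepsilon$ from $e^{O_k(t)}/\varepsilon$ copies of $\rho(0)$, in depth $O_k(t+\log(1/\varepsilon))$.*

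*Proof.* As in Theorem 9.2, it suffices to treat pure inputs. The flow preserves purity.

Equation (7) with ordinary copies gives $\dot\rho=(\mathcal F_+-\mathcal F_-)(\rho^{\otimes(k+1)})$. Here $\mathcal F_\pm$ are the channels that apply $e^{\pm i\pi B/4}$ and discard the memory. Repeated differentiation expresses the $j$th derivative as a sum of

$$c_j=\prod_{i=0}^{j-1}(1+ik)\le k^jj!$$

trees, as in the expansion of Wild (1951). Each tree applies $j$ maps $\mathcal F_+-\mathcal F_-$ to $1+jk$ copies. The derivative thus has trace norm at most $(2k)^jj!$ at all times, so the Taylor series represents the solution over times below $1/(2k)$.

Let $0<\tau\le1/(4k3^k)$. Draw $j\ge0$ with probability $2^{-j-1}$, choose one of the $c_j$ trees uniformly, and choose $\mathcal F_+$ or $\mathcal F_-$ uniformly at each node. Run it on signed copies with overhead $3$. Weight the output by the product of all node and input signs, multiplied by

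$$2^{j+1}\,\frac{\tau^jc_j2^j}{j!}\,3^{1+jk}\le6(4k3^k\tau)^j\le6.$$

The weighted average is exactly the state a time $\tau$ later. Since $j$ is geometric, the size and tail rate of this gadget depend only on $k$. Divide $[0,t]$ into $O_k(t)$ such steps and apply Theorem 7.1(ii). □

## 10 Lower bounds on copies and depth

The hard instance is the Chebyshev rotation of a single QFNN branch, iterated without the interference qubit.

**Theorem 10.1 (Joint lower bound)** *For any degrees $d_\ell\ge1$, consider the one-qubit reflection recursion*

$$|\Phi_\ell\rangle=(R_{\Phi_{\ell-1}}R_0)^{d_\ell}|\Phi_{\ell-1}\rangle,\qquad R_v=\mathbb I-2|v\rangle\langle v|.$$

*Let $\varepsilon\le10^{-4}$. If a channel prepares $\Phi_L$ to error $\varepsilon$ from $N$ copies of every pure input, then*

$$N\ge\frac{q^2}{300\,\varepsilon}. \tag{18}$$

*Every randomized circuit for this task has depth $\Omega(\log q+\log(1/\varepsilon))$, and $\log q\ge L\log3$.*

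*Proof.* Write the incoming state as $\cos\vartheta|0\rangle+e^{i\varphi}\sin\vartheta|1\rangle$. In the basis $(|0\rangle,e^{i\varphi}|1\rangle)$, a reflection pair rotates by $2\vartheta$. The full recursion therefore replaces $\vartheta$ by $q\vartheta$.

Parametrize the input as a multiple of $|0\rangle+z|1\rangle$ with $z=e^{s+i\varphi}$, and put $\beta_s=q\arctan e^s$. For a Stinespring isometry $V$ of the channel, write

$$2^{-N/2}V(|0\rangle+z|1\rangle)^{\otimes N}=\sum_{j=0}^Nz^j\big(|0\rangle u_j+|1\rangle v_j\big).$$

The environment vectors satisfy $\sum_j(\|u_j\|^2+\|v_j\|^2)=1$. Set $u_{-1}=v_{N+1}=0$.

The output has weight at most $\varepsilon$ orthogonal to the target. Averaging this weight over $\varphi$ gives

$$\sum_{j=0}^{N+1}e^{(2j-N)s}\big\|\cos\beta_s\,v_j-e^{-s}\sin\beta_s\,u_{j-1}\big\|^2\le\varepsilon\cosh^Ns. \tag{19}$$

Let $r=20\sqrt\varepsilon/q$, so that $qr\le1/4$ and $r\le1/12$. Sum Eq. (19) over $s\in\{-r,0,r\}$. For each $j$, the exponential factor is at least one at $s=0$ and at one of $s=\pm r$. Hence

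$$\mu\le\varepsilon(1+2\cosh^Nr), \tag{20}$$

where $\mu$ is the least squared singular value of the two matrices

$$M_s=\begin{pmatrix}\cos\beta_0&-\sin\beta_0\\ \cos\beta_s&-e^{-s}\sin\beta_s\end{pmatrix},\qquad s=\pm r.$$

Their determinants are

$$\det M_s=\sin(\beta_0-\beta_s)+(1-e^{-s})\cos\beta_0\sin\beta_s.$$

Since $d\beta_s/ds=q/(2\cosh s)$, the first term has modulus at least $0.49\,qr$. Since $q\ge3$ is odd, $|\cos\beta_0|=1/\sqrt2$, and the second term has modulus at most $0.75\,r\le0.25\,qr$. Also $\|M_s\|_{\mathrm{HS}}^2\le3$. Therefore

$$\mu\ge\frac{(qr/5)^2}{3}>5\varepsilon.$$

Equation (20) now gives $2\le\cosh^Nr\le e^{Nr^2/2}$, which implies Eq. (18).

In a circuit of depth $D$, the output depends on at most $c^D$ input copies, where $c$ bounds the gate arity. The copies are identical, so a mixture of such circuits is reproduced by one channel on $c^D$ copies. Apply Eq. (18) to that channel. □

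**Remark 10.2 (The QFNN subclass)** Theorem 10.1 is a worst-case statement about reflection recursions, and individual networks may need fewer copies. Exponential width is nevertheless necessary in Corollary 8.2 when $d\ge2$. The routed QFNN of Sum-Shik (2026, Theorem 10.2) has response $\cos(2D\vartheta)$ with $D=\prod_\ell d_\ell$. An unbiased estimate in $[-3,3]$ separates $\vartheta=0$ from $\vartheta=\pi/(2D)$ by total variation at least $1/3$. Thus $1/9\le1-\cos^{2N}(\pi/(2D))$, and $N\ge4D^2/(9\pi^2)$.

## 11 Discussion and outlook

Sensitivity to the input forces a recursion to consume many copies. The results above show that, for bounded layers, it does not force more than linear depth. Each node of the construction tolerates constant physical noise because its signed average remains exact.

The constants are large and have not been optimized, and unknown systematic gate errors can still be amplified. The results bound the cost of running a deep QFNN and do not separate it from other multi-copy algorithms. Two quantitative questions remain open: whether the factor $q^\gamma$ can be removed at linear depth, and whether $\sum_\ell d_\ell^2$ can be replaced by $\sum_\ell d_\ell$ when degrees are unbounded.

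## 12 Conclusion

A signed representation of an unknown pure state can be restored exactly, at a cost independent of dimension. Consequently, quantum recursions of bounded degree and order can be run from $e^{O(L)}/\varepsilon$ input copies in register-level depth $O(L+\log(1/\varepsilon))$, without a convergence assumption. This depth is optimal in the worst case. For reflection recursions, including deep QFNNs, $O(q^{2+\gamma}/\varepsilon)$ copies suffice for any fixed $\gamma>0$, against a worst-case lower bound of $\Omega(q^2/\varepsilon)$ for that class of recursions.
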